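# Pareto Gradients: Sharp Limits on Training GANs with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto GAN passes noise with tail index $\xi$ through a piecewise linear network. It is trained with the $\gamma$-th root of the Euclidean distance, which keeps the loss finite. We ask how many moments its minibatch gradient has, and how many it could have under the best loss. For a univariate generator with two heavy tails, every nontrivial loss gives an infinite moment of order $1+2/\xi$. When $\xi\ge2$, the variance is therefore infinite, and SGD with steps $k^{-1/2}$ almost surely does not converge to a generic generator of this kind. For full-rank networks in any dimension, we compute the best attainable exponent from the geometry of the network. We also find the exact exponents of the root-Euclidean energy and Wasserstein losses at a perfect fit. The energy distance with $\gamma=1+\xi/2$ is optimal among translation-invariant kernel losses. Finally, we prove a sharp trade-off between gradient noise and sensitivity to the tail, attained by taking the root of the data instead of the distance.

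## 1 INTRODUCTION

Generative models for floods, losses and network traffic need heavy tails. The Pareto GAN of Huster et al. (2021) obtains them from its input noise. Its authors also ask two things of a loss: that it be finite, along with its expected sample gradients, and that its gradient decay slowly on outliers. They propose the metric $|x-y|^{1/\gamma}$ and prove that the loss is finite when $\gamma>\xi$.

An optimizer, however, sees only minibatch gradients, and guarantees for stochastic gradient descent (SGD) depend on their moments. How heavy-tailed is the gradient of a Pareto GAN? Can a good choice of loss make it light?

In Section 4 we show that in general it cannot. Two very large noise variables can cancel inside the network. The output then looks ordinary, so the loss has no way to discount it, yet its derivative with respect to the weights is very large. A univariate generator with two heavy tails always has such cancellations.

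In Section 5 we find that the root-Euclidean energy distance reaches the resulting limit when $\gamma=1+\xi/2$. In one dimension no other root does. A smaller $\gamma$ is too sensitive to outliers, and a larger one is too sensitive to nearly coincident samples.

The limit can be avoided by using lighter noise and restoring the tail with a power after the loss is evaluated. In Section 6 we show that, for a Pareto target, this gives the best possible exchange between tail sensitivity and gradient moments.

## 2 PRELIMINARIES

### 2.1 Pareto generators

Fix $\xi>0$ and put $\alpha=1/\xi$. The noise $Z\in\mathbb R_+^n$ has independent generalized Pareto coordinates with density $(1+\xi z)^{-1-\alpha}$. The generator is $X=f(Z)\in\mathbb R^d$, where
$$f(z)=W_L\,\sigma(\cdots\sigma(W_1z+b_1)\cdots)+b_L,\qquad \sigma(u)=\max(u,\lambda u),$$
with $L\ge1$ and $0\le\lambda<1$. The parameter $\theta$ lists all weights and biases.

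The *pattern* $\pi(z)$ records which preactivations are nonnegative. Freezing a pattern turns $f$ into an affine map whose matrix $A_\pi$ is polynomial in $\theta$. The inputs with a given pattern form a convex polyhedral set, which we call a *cell* if it has nonempty interior. Let $r$ be the smallest rank of $A_\pi$ on a cell.

Let $f_\infty$ be the network with its biases removed. It is positively homogeneous, and $f-f_\infty$ is bounded. We write $a_k=f_\infty(e_k)$.

**Definition 1.** The parameter $\theta$ is *generic* if every minor of every $A_\pi$ is either the zero polynomial or nonzero at $\theta$. It is *regular* if it is generic and $r\ge1$.

**Remark 1.** Generic parameters form an open set of full measure. The condition $r\ge1$ says that $X$ has no atoms.

### 2.2 Minibatch gradients

A batch consists of $m\ge2$ independent samples $X^i=f(Z^i)$. Independently of these we draw $D$, which contains i.i.d. data $Y^1,\dots,Y^m$ and any other randomness. We identify a *loss* with its derivatives $g^i(X^1,\dots,X^m,D)\in\mathbb R^d$ with respect to the generated samples. These may be arbitrary measurable functions. Backpropagation returns
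$$G=\sum_{i=1}^m J(Z^i)^\top g^i,$$
where $J(z)$ is the Jacobian in $\theta$ of the network with pattern frozen at $\pi(z)$.

**Definition 2.** The *moment index* of the gradient is $\kappa=\sup\{q\ge0:\mathbb E|G|^q<\infty\}$.

We must exclude losses that give no gradient at all.

**Definition 3.** A loss is *active* on an open set $U$ if there are a nonempty open $U_1\subset U$, open sets $U_2,\dots,U_m$ that meet $f(\mathbb R_+^n)$, a set $\mathcal D$ with $\mathbb P(D\in\mathcal D)>0$, and $c>0$ such that
$$|g^1|\ge c\quad\text{and}\quad\max_i|g^i|\le1/c\qquad\text{on }U_1\times\dots\times U_m\times\mathcal D.$$
It is *nontrivial* if it is active on $\mathbb R^d$.

For example, a loss is nontrivial if the $g^i$ are continuous, with $g^1\neq0$, at a single point of the support of the batch. It may involve a fixed critic, a transport plan or a logarithmic transform.

## 3 RELATED WORK

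The closest work is Huster et al. (2021), who use $\gamma=2$ on univariate data and the largest tail index plus one on multivariate data. Bińkowski et al. (2018) prove that maximum mean discrepancy (MMD) gradients are unbiased when noise and data have second moments. Centering the kernel halves the moments needed to define the energy distance (Sejdinovic et al., 2013), and we borrow this device. Chen et al. (2024) give finiteness criteria for Lipschitz-regularized divergences and their variational derivatives on heavy-tailed targets. A rank-based loss is paired with Pareto noise by de Frutos et al. (2024). To our knowledge, none of these works determines the moment index of the gradient or bounds it over all losses.

Gorbunov et al. (2022) observe heavy-tailed GAN gradients empirically, and analyses of SGD such as Wang et al. (2021) take the available moments as an assumption. Hickling and Prangle (2025) and Cherkaoui et al. (2026) argue that heavy-tailed noise makes flows and diffusions harder to train. Transforming the data before training is an established remedy (Wiese et al., 2020; Pachebat, 2026), so our contribution in Section 6 is the optimality statement. That statement is a quantitative relative of the theorem of Brehmer and Strokorb (2019) that expected scores cannot separate tail behaviors. Counting several large coordinates at once is the idea behind hidden regular variation (Lindskog et al., 2014).

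## 4 THE TAIL BEHAVIOR OF GRADIENTS UNDER ARBITRARY LOSSES

### 4.1 Generators with two tails

Call a univariate generator *two-sided* if $a_k>0>a_l$ for some $k,l$. Every generator with both tails of order $t^{-\alpha}$ is two-sided. Indeed, if all $a_k\le0$, then $X\le C(1+Z_{(2)})$, where $Z_{(2)}$ is the second largest coordinate, and so $\mathbb P(X>t)=O(t^{-2\alpha})$. The left tail is symmetric.

**Theorem 1.** *For every two-sided generator, every data distribution and every nontrivial loss, there is $c>0$ such that*
$$\mathbb P(|G|>t)\ge c\,t^{-(1+2/\xi)}\qquad(t\ge1).$$
*If $\theta$ is generic, the same $c$ works on a neighborhood of $\theta$.*

The proof is in the appendix, and the idea is visible for $X=Z_1-Z_2$. The variable $Z_2$ has size $R$ with probability about $R^{-\alpha}$. Then $Z_1$ lands within distance one of it with probability about $R^{-1-\alpha}$. The output is bounded, while its derivative in either weight has size $R$. In a deep network, the intermediate value theorem forces the same cancellation.

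The theorem applies even to a bounded smooth loss on a finite training set. It also restricts where training can end.

**Corollary 1.** *Fix a nontrivial loss. Let $\theta_{k+1}=\theta_k-\eta_kG_k$, with fresh independent batches and deterministic steps $0<\eta_k\le1$. If $\sum_k\eta_k^{1+2/\xi}=\infty$, then the probability that $\theta_k$ converges to a generic two-sided parameter is zero. This includes $\eta_k\asymp k^{-1/2}$ whenever $\xi\ge2$.*

*Proof.* Cover the generic two-sided parameters by countably many open neighborhoods $V$ from Theorem 1. When $\theta_k\in V$, the conditional probability of $|\theta_{k+1}-\theta_k|>1$ is at least $c\eta_k^{1+2/\xi}$. If the iterates converge to a point of $V$, these probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many such jumps then occur almost surely, which contradicts convergence. ∎

### 4.2 Multivariate generators

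In general, the directions in which the noise cancels form the set $N=\{z\in\mathbb R_+^n:f_\infty(z)=0\}$, a finite union of polyhedral cones. For $I\subset\{1,\dots,n\}$, let $N_I$ be the set of vectors in $N$ supported in $I$. Define
$$\kappa_*=\min_{I:\,N_I\ne\{0\}}\Big[(1+1/\xi)\,|I|-\dim N_I\Big],$$
with $\kappa_*=\infty$ if $N=\{0\}$.

**Theorem 2.** *Suppose $r=\min(n,d)$, and let the data distribution be arbitrary.*

*(a) Every loss that is active on all nonempty open sets has $\kappa\le\kappa_*$.*

*(b) The unbiased squared MMD with kernel $k_0(x,y)=e^{-|x|^2-|y|^2-|x-y|^2}$ is such a loss, and it has $\kappa=\kappa_*$.*

The loss in (b) separates distributions, since the MMD is the Gaussian-kernel norm of $e^{-|x|^2}$ times their difference.

As an example, take a generic linear generator whose columns have the origin in their convex hull. If $N_I\ne\{0\}$, then $|I|\ge d+1$ and $\dim N_I\le|I|-d$. Carathéodory's theorem supplies such a set with $|I|=d+1$. Hence $\kappa_*=d+(d+1)/\xi$.

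## 5 LEARNING WITH ROOT-EUCLIDEAN DISTANCES

The kernel $k_0$ all but ignores outliers, so we turn to the losses of Huster et al. Let $\gamma\ge1$ and $\rho(u)=|u|^{1/\gamma}$, with the convention $\nabla\rho(0)=0$. The unbiased estimator of the energy distance has
$$g^i=\frac2m\Big[\frac1m\sum_{j}\nabla\rho(X^i-Y^j)-\frac1{m-1}\sum_{j\ne i}\nabla\rho(X^i-X^j)\Big].\tag{1}$$
The minibatch Wasserstein distance has $g^i=\frac1m\nabla\rho(X^i-Y^{\tau(i)})$, where $\tau$ is an optimal matching for the cost $\rho$.

**Theorem 3.** *Let $\theta$ be regular. Put $h=2$ for the energy distance and $h=1$ for the Wasserstein distance, and let*
$$\kappa_h=\min\Big\{\frac{h\gamma}{\xi},\ \ 1+\frac2\xi,\ \ \frac{r\gamma}{\gamma-1}\Big\},$$
*where the last term is infinite if $\gamma=1$.*

*(a) If $\mathbb E|Y|^s<\infty$ for all $0<s<1/\xi$, then $\mathbb E|G|^q<\infty$ for all $0<q<\kappa_h$.*

*(b) If $Y$ has the law of $X$, then $\mathbb P(|G|>t)\ge ct^{-\kappa_h}$ for $t\ge1$. Hence $\kappa=\kappa_h$.*

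Each term comes from a different rare event.

| Event | Probability | Size of gradient |
|---|---|---|
| $h$ outliers of size $R$ | $R^{-h/\xi}$ | $R^{1/\gamma}$ |
| Two outliers of size $R$ at bounded distance | $R^{-1-2/\xi}$ | $R$ |
| Two ordinary samples at distance $\varepsilon$ | $\varepsilon^r$ | $\varepsilon^{1/\gamma-1}$ |

The exponent of the second event does not improve with dimension, because the generator's extremes lie along finitely many rays (compare Lafon et al., 2023). Changing the kernel does not help either.

**Theorem 4.** *Let $\theta$ be regular and let $Y$ have the law of $X$. Let $\rho$ be any even continuous function that is $C^1$ away from $0$, with $\rho(u)>\rho(0)$ for $u\ne0$ and $\nabla\rho(u)\to0$ as $|u|\to\infty$. Then the loss (1) has $\mathbb P(|G|>t)\ge ct^{-(1+2/\xi)}$ for $t\ge1$.*

This covers the bounded Euclidean metric and the Gaussian, Laplace and rational quadratic MMDs. Comparing the three terms of $\kappa_h$ gives the following.

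**Corollary 2.** *Let $\theta$ be regular and let $Y$ have the law of $X$.*

1. *In every dimension, the energy distance with $\gamma=1+\xi/2$ has $\kappa=1+2/\xi$. No other root and no loss in Theorem 4 has a larger index, and every smaller $\gamma$ has a smaller one.*
2. *If $d=1$, this $\gamma$ is the only optimal root. The energy gradient has finite variance if and only if $\xi<\gamma<2$.*
3. *If $d=1$, the best root for the Wasserstein distance is $\gamma=1+\xi$, and it gives $\kappa=1+1/\xi$.*

Thus, in one dimension, the rule "tail index plus one" is optimal for the Wasserstein distance but not for the energy distance. The choice $\gamma=2$ gives infinite variance at a perfect fit for every $\xi$. Theorem 3(a) with $\gamma=1+\xi/2$ also shows that the exponent in Theorem 1 is sharp at every regular two-sided parameter.

## 6 LEARNING TAILS WITH LESS NOISE

Huster et al. also allow an output layer $\psi$ with $\psi_l(u)=\operatorname{sign}(u_l)|u_l|^{\beta_l}$ and $\beta_l>0$, which multiplies the marginal tail indexes by $\beta_l$. They evaluate the loss after this layer. Colliding outliers remain a problem there.

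**Proposition 1.** *Let $\theta$ be regular, let $a_1$ have no zero entry, and put $\beta=\max_l\beta_l$. Apply the root-Euclidean energy distance with $\gamma>1$ to $\psi(X)$, and let the data have the law of $\psi(X)$. Then*
$$\mathbb P(|G|>t)\ge c\,t^{-(1+2/\xi)/(1+(\beta-1)/\gamma)}\qquad(t\ge1).$$

For their choices $\xi=1$ and $\gamma=\beta+1$, the exponent is $\frac32(1+1/\beta)$. The variance is infinite once $\beta\ge3$.

Suppose instead that the data have marginal tail indexes $\xi_l>0$, and that we choose a noise index $\xi_0$ and set $\beta_l=\xi_l/\xi_0$. We train $f$ on $\psi^{-1}(Y)$ with the plain energy distance, and apply $\psi$ only when sampling. By Theorem 3(a), the gradient has all moments below $2/\xi_0$ at every regular parameter.

Making $\xi_0$ small costs sensitivity to the tail, and we now show that this cost cannot be avoided. Let the generated samples have the Pareto law $Q$ with $Q((t,\infty))=t^{-1/\xi}$ for $t\ge1$. Here $\xi$ is the index of the output. Consider a parameter that moves a sample $x$ at speed $(x-t)_+$, such as the weight of an extra ReLU unit. Its gradient is
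$$G_t=\sum_i(X^i-t)_+\,g^i.$$
Let $\mathcal P_t$ be the set of data laws $P$ whose density with respect to $Q$ is at most $2$ and equals $1$ on $[1,t]$. Write $\mathbb E_P$ for expectation when the data have law $P$.

**Definition 4.** The *tail signal* is $\operatorname{sig}(t)=\sup_{P\in\mathcal P_t}|\mathbb E_PG_t|$. The loss is *calibrated* if $\mathbb E_QG_t=0$ for all $t\ge1$. It is *$L^q$-bounded* if $\sup_{t\ge1}\mathbb E_Q|G_t|^q<\infty$.

**Theorem 5.** *(a) Every calibrated loss that is $L^q$-bounded for some $q\ge1$ satisfies*
$$\operatorname{sig}(t)=O\big(t^{-(2/\xi)(1-1/q)}\big).$$

*(b) Let $\gamma\ge1$ and $q_\gamma=2\gamma/\xi>1$. The energy distance for the metric $|x^{1/\gamma}-y^{1/\gamma}|$ is calibrated and $L^q$-bounded for every $q<q_\gamma$. It has $\operatorname{sig}(t)=c\,t^{-(2/\xi)(1-1/q_\gamma)}$ with $c>0$.*

*(c) The root-Euclidean energy distance with the same $\gamma$ has a tail signal of at most this order.*

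The loss in (b) is the procedure above with $\xi_0=\xi/\gamma$. By (a), no calibrated loss with a signal this strong is $L^q$-bounded for any $q>q_\gamma$. Moving the root from the distance to the data thus keeps the order of the signal and removes the last two terms of $\kappa_2$.

## 7 CONCLUSIONS

The gradient of a Pareto GAN has a limited number of moments, for a reason that lies in the generator. We have computed this limit, found the root that reaches it, and determined what it costs to get past it.

The exponents do not depend on the batch size, but the constants do, and we have run no experiments to measure them. Clipping and importance sampling are outside our scope, and Corollary 1 does not cover a critic that changes during training. For a loss evaluated after the powers, Proposition 1 bounds the index but does not determine it.

## A DEFINITIONS AND BASIC FACTS

Constants $c,C>0$ may change from line to line. It suffices to prove lower bounds on $\mathbb P(|G|>t)$ for large $t$. The *recession cone* of a cell with closure $\{z:Mz\le b\}$ is $\{v:Mv\le0\}\subset\mathbb R_+^n$. Adding one of its vectors to an interior point of the cell gives an interior point. We write $A$ for the matrix of the cell in question.

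**(F1)** *Every $v\in\mathbb R_+^n$ lies in the recession cone of some cell, and $Av=f_\infty(v)$ for every such cell.* The finitely many closed cells cover $\mathbb R_+^n$, so one of them contains $tv$ for arbitrarily large $t$. For $z$ in a cell whose recession cone contains $v$, both $Av$ and $f_\infty(v)$ equal $\lim_{t\to\infty} f(z+tv)/t$.

**(F2)** *We have $\|J(z)\|\le C(1+|z|)$. If $\omega$ is the parameter direction that rescales the first column of $W_1$, then $J(z)\omega=z_1A_{\pi(z)}e_1$.* This follows by differentiating the frozen affine map. Consequently
$$\langle\omega,G\rangle=\sum_iZ^i_1\,\big\langle A_{\pi(Z^i)}e_1,\,g^i\big\rangle.\tag{2}$$

**(F3)** *We have $\|W_1\|\,|J(z)^\top g|\ge|z|\,|A_{\pi(z)}^\top g|$.* The $W_1$ block of $J(z)^\top g$ has the form $\delta z^\top$, where $W_1^\top\delta=A_{\pi(z)}^\top g$.

**(F4)** *If $\theta$ is regular, any $r$ columns of $A$ are independent on every cell, and every $a_k\neq0$.* Some $r\times r$ minor of $A$ is nonzero. Permuting the columns of $W_1$ permutes those of $A_\pi$. So the minor with the same rows and any other $r$ columns is a nonzero polynomial, and it is nonzero at $\theta$. By (F1), $a_k$ is a column of some $A$.

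## B PROOFS

### B.1 Proof of Theorem 1

Relabel so that $a_1>0>a_2$. Take the sets from Definition 3, with $U_1$ shrunk to a bounded interval. Let $\Lambda=\prod_l\|W_l\|$, a Lipschitz constant of $f$. For $s,\delta>0$ and $z'\in[0,1]^{n-2}$,
$$f(\delta s,s,z')\le(a_2+\Lambda\delta)s+C,\qquad f(s/\delta,s,z')\ge(a_1/\delta-\Lambda)s-C.$$
Fix $\delta<1$ so small that the first coefficient of $s$ is negative and the second is positive. For large $s$, the image of $[\delta s,s/\delta]$ under $z_1\mapsto f(z_1,s,z')$ then contains $U_1$.

Let $T$ be the set of $z_1$ in this interval for which $f(z)\in U_1$ and $A_{\pi(z)}e_1\ne0$. The pieces of slope zero contribute finitely many values, so $T$ has measure at least $|U_1|/\Lambda$. On $T$ we have $|A_{\pi(z)}e_1|\ge\ell$, where $\ell$ is the smallest nonzero modulus of an entry of any $A_\pi$.

Now integrate over $s\in[R,2R]$, $z'$ and $z_1\in T$. The noise density there is at least $cR^{-2-2\alpha}$. Hence, with probability at least $cR^{-1-2\alpha}$,
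$$X^1\in U_1\quad\text{and}\quad Z^1_1\,|A_{\pi(Z^1)}e_1|\ge\delta\ell R.$$

For $i\ge2$, choose closed balls $K_i\subset\mathbb R_+^n$ of positive radius with $f(K_i)\subset U_i$. The event that $D\in\mathcal D$ and all $Z^i\in K_i$ has positive probability and is independent of $Z^1$. When both events hold, (2) gives $|\langle\omega,G\rangle|\ge cR-C$. Taking $R$ to be a large multiple of $t$ proves the bound.

Under a small change of $\theta$, the quantities $a_1,a_2,\Lambda,|\omega|$ vary continuously, $\sup|f-f_\infty|$ stays bounded, and the inclusions $f(K_i)\subset U_i$ persist. If $\theta$ is generic, $\ell$ also stays bounded below. All constants are then locally uniform. ∎

### B.2 Proof of Theorem 2

For a cell with closure $\{Mz\le b\}$, let $\Gamma=\{v:Mv\le0,\ Av=0\}$. By (F1), $N$ is the union of these cones.

**(a)** We may assume $N\ne\{0\}$. Then some $A$ has a nontrivial kernel, so $n>d$ and $A$ is surjective on every cell. Choose $I$ attaining $\kappa_*$, and a cell for which $\Gamma_I=\Gamma\cap N_I$ has dimension $k=\dim N_I$.

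The image of the interior of this cell is an open set $U$. Apply Definition 3 to $U$, and choose a ball $B_0$ in the interior of the cell with $f(B_0)\subset U_1$. The set
$$B_0+\{v\in\Gamma_I:R\le|v|\le2R\}$$
lies in the cell and is mapped into $U_1$. Its volume is at least $cR^k$, and the noise density on it is at least $cR^{-(1+\alpha)|I|}$. So $Z^1$ falls in it with probability at least $cR^{-\kappa_*}$. Restrict $D$ and the other samples as in B.1. Since $A^\top$ is injective, (F3) gives $|G|\ge cR-C$. Hence $\kappa\le\kappa_*$.

**(b)** Here
$$g^i=\frac{2}{m(m-1)}\sum_{j\ne i}\nabla_xk_0(X^i,X^j)-\frac2{m^2}\sum_j\nabla_xk_0(X^i,Y^j).$$
Fix the $Y^j$ in the support of the data and $X^3,\dots,X^m$ in the range of $f$. Two distinct values of $X^2$ in the range give different functions $g^1$ of $X^1$, because $k_0(\cdot,y)$ determines $y$ and vanishes at infinity. One of these two analytic functions is not identically zero, so it is nonzero somewhere in each nonempty open set. By continuity the loss is active on that set.

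Next, $|g^i|\le Ce^{-|X^i|}$. Fix $0<q<\kappa_*$ and put $w(z)=(1+|z|)^q\prod_l(1+|z_l|)^{-1-\alpha}$. It suffices to show that $w\,e^{-q|f|}$ is integrable on each cell.

Hoffman (1952) showed that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. For $z$ in the cell, this gives
$$\operatorname{dist}(z,\Gamma)\le C\big(|(Mz)_+|+|Az|\big)\le C(1+|f(z)|).$$
We therefore need $\int w(z)e^{-c\operatorname{dist}(z,\Gamma)}dz<\infty$. This is clear if $\Gamma=\{0\}$. Otherwise, triangulating $\Gamma$ reduces us to a cone generated by linearly independent vectors $v_1,\dots,v_s$ in $N$. With $v(t)=\sum_k t_kv_k$,
$$e^{-c\operatorname{dist}(z,\Gamma)}\le C\int_{[1,\infty)^s}e^{-c|z-v(t)|}dt,\qquad w(z)\le w(v)\,(1+|z-v|)^{q+n(1+\alpha)}.$$
After integrating in $z$, it remains to bound $\int_{[1,\infty)^s}w(v(t))\,dt$.

We split by the order of the $t_k$, as in the sector decomposition of Hepp (1966). After relabeling, $t_1\ge\dots\ge t_s\ge1$. Let $I_k$ be the union of the supports of $v_1,\dots,v_k$, with $I_0=\emptyset$. The generators are nonnegative, so $v(t)_l\ge ct_k$ for $l\in I_k\setminus I_{k-1}$. Thus
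$$w(v(t))\le C\,t_1^q\prod_kt_k^{-(1+\alpha)(|I_k|-|I_{k-1}|)}.$$
Substituting $t_k=\exp(u_k+\dots+u_s)$ bounds the integral by
$$C\prod_{k=1}^s\int_0^\infty e^{(q+k-(1+\alpha)|I_k|)u_k}\,du_k.$$
The cone generated by $v_1,\dots,v_k$ lies in $N_{I_k}$, so $k\le\dim N_{I_k}$. Each exponent is therefore at most $q-\kappa_*<0$. ∎

### B.3 Proof of Theorem 3(a)

Put $p=1/\gamma$ and fix $0<q<\kappa_h$, so that
$$pq<h\alpha,\qquad q<1+2\alpha,\qquad(1-p)q<r.$$
Define the weighted law $\nu(E)=\mathbb E[(1+|Z|)^q\,\mathbf 1\{X\in E\}]$, and let $B(y,\varepsilon)$ denote a closed ball.

**Lemma 1.** *For $y\in\mathbb R^d$, $R=1+|y|$ and $0<\varepsilon\le R/2$,*
$$\nu(B(y,\varepsilon))\le CR^{q-1-\alpha}\min(\varepsilon,\varepsilon^r).$$

*Proof.* Split the event $X\in B(y,\varepsilon)$ according to the cell containing $Z$, the index $k$ of its largest coordinate, and the power of two $S\ge1$ with $S\le1+Z_k<2S$. Since $R/2\le1+|X|\le CS$, only $S\ge cR$ occurs.

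Choose a set $I$ of $r$ indexes containing $k$, and condition on the coordinates outside $I$. By (F4), the coordinates in $I$ are confined to a cube of side $C\varepsilon$. The constraints on $Z_k$ have probability at most $C\varepsilon S^{-1-\alpha}$. Each other coordinate in $I$ contributes at most $C\min(1,\varepsilon)$. So the piece has probability at most
$$CS^{-1-\alpha}\min(\varepsilon,\varepsilon^r).$$

If $S\ge C_0R$ for a large constant $C_0$, this improves by a factor $CS^{-\alpha}$. Indeed,
$$2R\ge|X|\ge|a_k|Z_k-C\max_{l\ne k}Z_l-C$$
forces $1+Z_l\ge cS$ for some $l\ne k$. (If $n=1$, the piece is empty.) For $l\notin I$, this event has probability at most $CS^{-\alpha}$ and depends only on the conditioned coordinates. For $l\in I$, the factor for $Z_l$ becomes $C\min(S^{-\alpha},\varepsilon S^{-1-\alpha})\le CS^{-\alpha}\min(1,\varepsilon)$.

The weight on each piece is at most $CS^q$. Summing over powers of two,
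$$\nu(B(y,\varepsilon))\le C\min(\varepsilon,\varepsilon^r)\Big[\sum_{cR\le S<C_0R}S^{q-1-\alpha}+\sum_{S\ge C_0R}S^{q-1-2\alpha}\Big].$$
The bracket is $O(R^{q-1-\alpha})$ because $q<1+2\alpha$. ∎

Covering a shell by boundedly many balls of radius $T/2$ gives
$$\nu\{T\le1+|x|<2T\}\le CT^{q-\alpha}\qquad(T\ge1).\tag{3}$$

Let $\varphi(x)=\nabla\rho(x)\mathbf 1\{|x|\ge1\}$ and $H(x,y)=\nabla\rho(x-y)-\varphi(x)$. We claim that, with $R=1+|y|$,
$$\int|H(x,y)|^q\,\nu(dx)\le C\big(1+R^{q-1-\alpha}+R^{pq-\alpha}\big)\log(2R).\tag{4}$$

For $|x|\le2R$, since $p\le1$,
$$|H(x,y)|\le|x-y|^{p-1}\mathbf 1\{0<|x-y|\le R/2\}+C(1+|x|)^{p-1}.$$
By Lemma 1, the first term contributes at most
$$CR^{q-1-\alpha}\sum_{\varepsilon=R/2,R/4,\dots}\varepsilon^{(p-1)q}\min(\varepsilon,\varepsilon^r)\le C\big(R^{q-1-\alpha}+R^{pq-\alpha}\big)\log(2R).$$
The part of the sum with $\varepsilon\le1$ converges because $(1-p)q<r$. By (3), the second term contributes at most the dyadic sum $C\sum_{T\le3R}T^{pq-\alpha}\le C(1+R^{pq-\alpha})\log(2R)$.

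For $|x|>2R$, the mean value theorem gives $|H(x,y)|\le CR|x|^{p-2}$. By (3), this region contributes at most
$$CR^q\sum_{T\ge R}T^{(p-1)q-\alpha}\le CR^{pq-\alpha}.$$
This proves (4).

Both powers of $R$ in (4) have exponent below $\alpha$. So the right side is integrable when $y$ is a data point, and also when it is an independent generated sample. By (F2), the terms $J(Z^i)^\top H(X^i,Y^j)$ and, for $j\neq i$, $J(Z^i)^\top H(X^i,X^j)$ have finite $q$-th moments.

In (1), we may replace $\nabla\rho$ by $H$, because $\varphi(X^i)$ cancels between the two averages. This proves the energy case.

For the Wasserstein distance,
$$|G|\le\sum_{i,j}\|J(Z^i)\|\big(|H(X^i,Y^j)|+|\varphi(X^i)|\big).$$
By (3), $\int|\varphi|^qd\nu\le C\sum_TT^{pq-\alpha}$, which is finite because $h=1$. ∎

The argument used nothing about $J$ except the bound $\|J(z)\|\le C(1+|z|)$.

### B.4 Proofs of Theorem 3(b) and Theorem 4

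Write $Y^j=f(\tilde Z^j)$ with independent noise. Inside a cell of rank $r$, choose $2m-1$ closed balls with pairwise disjoint images. Restrict the $2m-2$ vectors $Z^i,\tilde Z^i$ with $i\ge2$ to one ball each, which costs a constant factor in probability. Call the remaining ball $K$.

By (F1), the interior of some cell contains a tube $B_0+\mathbb R_+e_1$, where $B_0$ is a ball. On the tube, $Ae_1=a:=a_1\ne0$ and $f(z)=z_1a+O(1)$. Let $\mathcal T_R$ be the part of the concentric tube of half the radius with $z_1\in[R,2R]$. For large $R$, it has probability at least $cR^{-\alpha}$.

In each event below, all pairs of samples except $(X^1,Y^1)$ stay a fixed distance apart. The terms of $G$ with $i\ge2$ are therefore bounded.

*Outliers.* For the root distance, as $|u|\to\infty$,
$$\langle a,\nabla\rho(ua+O(1))\rangle=p|a|^p\operatorname{sign}(u)|u|^{p-1}+O(|u|^{p-2}).$$
For the Wasserstein distance, take $Z^1\in\mathcal T_R$ and $\tilde Z^1\in K$. Then (2) gives $|G|\ge cR^p$, with probability at least $cR^{-\alpha}$.

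For the energy distance, take $Z^1\in\mathcal T_R$ and $\tilde Z^1\in\mathcal T_{3R}$, with first coordinates $s<s'$. Then
$$\langle a,g^1\rangle=-\frac{2p|a|^p}{m^2}\big[(s'-s)^{p-1}+s^{p-1}\big]+O(R^{p-2}).$$
So $|G|\ge cR^p$, with probability at least $cR^{-2\alpha}$. This gives the exponent $h\gamma/\xi$, which equals $\kappa_h$ when $\gamma=1$.

*Colliding outliers.* Let $\rho$ be as in Theorem 4, which includes the root distances with $\gamma>1$. Since $\rho(a)>\rho(0)$, there is $u_0>0$ with $\langle a,\nabla\rho(u_0a)\rangle\ne0$. Take $Z^1\in\mathcal T_R$ and $\tilde Z^1\in B(Z^1-u_0e_1,\eta)$ for a small fixed $\eta$. This has probability at least $cR^{-\alpha}R^{-1-\alpha}$.

Both points lie in the tube, so $X^1-Y^1=u_0a+O(\eta)$ and $|\langle a,\nabla\rho(X^1-Y^1)\rangle|\ge c$. The other terms of $g^1$ in (1) tend to zero as $R\to\infty$. For the root Wasserstein distance, the optimal matching pairs $X^1$ with $Y^1$, since the cost of any other choice tends to infinity. In both cases (2) gives $|G|\ge cR$. This yields the exponent $1+2/\xi$ and proves Theorem 4.

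*Colliding ordinary samples.* Take the root distance with $\gamma>1$. The set $f(K)$ is a bounded subset of an $r$-dimensional affine space. It can be partitioned into $O(\varepsilon^{-r})$ sets of diameter at most $\varepsilon$. By the Cauchy–Schwarz inequality and the absence of atoms, the event
$$Z^1,\tilde Z^1\in K,\qquad0<|X^1-Y^1|\le\varepsilon$$
has probability at least $c\varepsilon^r$.

For small $\varepsilon$, an optimal matching pairs $X^1$ with $Y^1$. Otherwise they are matched at distances $u$ and $v$ lying in a fixed compact subset of $(0,\infty)$. Exchanging partners then costs at most $\varepsilon^p+(u+v+\varepsilon)^p<u^p+v^p$.

For either loss, $|g^1|\ge c\varepsilon^{p-1}-C$. The gradient in the output bias is $\sum_ig^i$, so it obeys a bound of the same form. This gives the exponent $r/(1-p)=r\gamma/(\gamma-1)$. ∎

### B.5 Proof of Proposition 1

Use the tube from B.4, and place the fixed balls far enough along it that no coordinate of $f$ vanishes on them. Take $Z^1\in\mathcal T_R$ and $\tilde Z^1\in B(Z^1+e_1,\eta)$ with $\eta$ small. This has probability at least $cR^{-1-2\alpha}$.

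Let $\Delta=\psi(f(\tilde Z^1))-\psi(f(Z^1))$, and let $v$ be the derivative of $\psi(f(Z^1))$ in the direction $\omega$. Both $\Delta_l$ and $v_l$ have the sign of the $l$-th entry of $a$. Moreover $|\Delta_l|\asymp R^{\beta_l-1}$ and $|v_l|\asymp R^{\beta_l}$. Hence
$$|\langle v,\nabla\rho(\Delta)\rangle|\asymp R^{(\beta-1)(p-2)}R^{2\beta-1}=R^{1+(\beta-1)p}.$$
All other terms of $\langle\omega,G\rangle$ are $O(R^{\beta p})$, which is of smaller order because $p<1$. ∎

### B.6 Proof of Theorem 5

**(a)** By calibration,
$$\mathbb E_PG_t=\mathbb E_Q\Big[G_t\Big(\prod_j\frac{dP}{dQ}(Y^j)-1\Big)\Big].$$
The integrand is at most $2^m|G_t|$ in modulus. It vanishes unless some $X^i>t$ and some $Y^j>t$, an event of probability at most $m^2t^{-2\alpha}$. Hölder's inequality gives the claim.

**(b)** The variable $X^p$ has the law of $1+p\xi Z$, where $Z$ is generalized Pareto with index $p\xi$. This is a regular affine generator. The quantity $G_t$ is its plain energy gradient on the data $Y^p$, with $J$ replaced by
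$$j_t(X)=p\,(X-t)_+X^{p-1}\le X^p.$$
So B.3 bounds $\mathbb E_Q|G_t|^q$, uniformly in $t$, for $q<2/(p\xi)=q_\gamma$. Since $q_\gamma>1$, the centered terms in B.3 are integrable, also under any $P\le2Q$. Therefore
$$\mathbb E_PG_t=2\iint j_t(x)\,[\operatorname{sign}(x-y)-1]\;Q(dx)\,(P-Q)(dy).\tag{5}$$
This vanishes for $P=Q$, so the loss is calibrated.

Only $x,y>t$ contribute to (5). Rescaling the density $dP/dQ$ by $t$ is a bijection from $\mathcal P_t$ to $\mathcal P_1$. Under this rescaling, each of the two measures gives a factor $t^{-\alpha}$, and $j_t(tx)=t^pj_1(x)$. Hence
$$\operatorname{sig}(t)=t^{p-2\alpha}\operatorname{sig}(1),\qquad p-2\alpha=-(2/\xi)(1-1/q_\gamma).$$
We have $\operatorname{sig}(1)\le2^m\mathbb E_Q|G_1|<\infty$. In terms of distribution functions, (5) equals $4\int j_t\,(F_P-F_Q)\,dQ$. For $t=1$ this is strictly negative when $P$ is $Q$ conditioned to exceed its median. Thus $\operatorname{sig}(1)>0$.

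**(c)** Apply B.3 to the generator $1+\xi Z$, for which $\kappa_2>1$. Then (5) holds with the integrand $(x-t)_+[\rho'(x-y)-\rho'(x)]$, and $\operatorname{sig}(1)<\infty$. This integrand is also homogeneous of degree $p$ in $(x,y,t)$, so the same rescaling applies. ∎
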